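\documentclass[runningheads]{llncs}
\usepackage{times,amsmath,amssymb}

\newcommand{\like}{\textsc{Like}}
\newcommand{\shadow}{\textsc{Shadow Like}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ou}{\overline{u}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\myqed}{\hfill\mbox{$\diamond$}}

\begin{document}

\title{Envy-Freeness Without Waste in\\ Submodular and Online Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Envy-Freeness Without Waste}
\institute{}
\maketitle

\begin{abstract}
Indivisible items arrive online, and each must go to an agent with positive marginal utility for it whenever there is one. Such a non-wasteful mechanism can be envy-free ex ante with additive utilities, but not with general monotone ones. We settle the submodular case, for sincere agents and item sequences fixed in advance. Exact envy-freeness ex ante is possible with two agents, and impossible with three or more, even with 0/1 marginals. More generally, let a directed graph say who must not envy whom. A non-wasteful mechanism can guarantee this for submodular utilities iff no two cycles of the graph share an agent. If it only sees marginal bids for the bundles that agents really hold, it can do so iff the graph has no cycle. Finally, with any number of submodular agents, a non-wasteful mechanism can ensure that nobody envies ex ante a uniformly random other agent.
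\end{abstract}

\section{Introduction}

A food bank that hands out donations as they arrive has two modest aims. It should not give an item to a charity that has no use for it when another charity does. And no charity should prefer, in expectation, what another one receives. The first aim is called non-wastefulness, and the second envy-freeness ex ante. With additive utilities, a fair lottery among the agents who like the current item achieves both \cite{aagw}. Aleksandrov and Walsh \cite{aw} showed that no mechanism achieves both with general monotone utilities. Their example rests on complementarity: an agent wants two items together but neither on its own. They left submodular utilities for future study.

In this paper, we ask who can be protected from envying whom when utilities have diminishing returns. The difficulty is now a different one. An agent who wins a fridge has no use for a second fridge, so non-wastefulness may hand that one to a rival. The rival then has a fridge whichever way the first lottery went. To be fair, the mechanism must make up for this in the outcome in which the agent \emph{lost} the first lottery. The right decision therefore depends on what agents would have wanted had the past been different.

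We describe the required comparisons by a directed graph, and determine exactly which graphs are feasible for sincere agents with submodular utilities. We first show that the marginal mechanisms of \cite{aw} can handle only acyclic graphs. We then give a mechanism, \shadow, that also asks about a few allocations that did not happen. With two agents, one extra yes/no answer per agent and item yields exact envy-freeness ex ante without waste. The same idea handles every graph whose cycles are vertex-disjoint. Our main impossibility result is that no non-wasteful online mechanism handles any other graph, even if all marginals are 0 or 1 and the utilities for the items so far are fully known. In particular, three agents are too many. Lastly, we show that each agent can always be protected against one lottery over the other agents, fixed in advance.

\section{Related Work}

Our model is that of Aleksandrov and Walsh \cite{aw}. Besides the impossibility above, they show that non-wastefulness and envy-freeness ex ante are compatible for identical monotone utilities, and for utilities with non-zero marginals. The \like\ mechanism, which picks uniformly among the agents who like an item, is from \cite{aagw}. Characterizations for additive utilities appear in \cite{awadd}.

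The closest results for non-identical submodular utilities are approximations. For 0/1 marginals, Wang and Wei \cite{ww} give a deterministic non-wasteful mechanism that is $\frac12$-envy-free up to one item, and show that $\frac12$ is optimal for such mechanisms. In online class matching \cite{hhis}, Hajiaghayi et al.\ \cite{hjsss} obtain $\frac12$-envy-freeness in expectation without waste, and prove an upper bound of about $0.761$. Borst and Springer \cite{bs} trade this guarantee against welfare. That upper bound does not transfer to our model. A class must commit each item to one of its members on arrival, yet it evaluates other bundles by an optimal matching. Our agents evaluate all bundles by the same function, and two of them can be made exactly envy-free. Other recent online work concerns envy-freeness with subsidies \cite{kmnp}, maximin shares \cite{chkms}, and the realized fairness of randomized mechanisms \cite{ctw}.

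We borrow several ideas. Envy-freeness along a graph, and giving priority to one side of a directed cut, appear in Abebe, Kleinberg and Parkes \cite{akp}. Offline, Cole and Tao \cite{ct} obtain efficient envy-free lotteries from the freedom to exchange bundles. We use that freedom in Section~\ref{sec:bench}, along with a balancing argument by stationary distributions in the spirit of \cite{fmnp,hs}. Lemma~\ref{lem:prob} starts from the sampling argument behind the finite form of de Finetti's theorem \cite{df}.

\section{Submodular and Online Fair Division}

A \emph{problem} consists of agents $[n]$, items $O=\{o_1,\ldots,o_m\}$ arriving in this order, and monotone utilities $u_i:2^O\to\mathbb{R}_{\geq0}$ with $u_i(\emptyset)=0$. We write $\pi_i$ for the bundle of agent $i$. Agent $i$ \emph{likes} $o$ given $B$ if $u_i(B\cup\{o\})>u_i(B)$. When $B$ is not mentioned, it is the bundle that $i$ holds when $o$ arrives. Throughout, agents are sincere and the problem is fixed before any random choice is made.

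A \emph{mechanism} allocates each item on arrival, possibly at random. It may know the utilities of all bundles of the items that have arrived, but it knows nothing about later items, not even whether there are any. Thus, if we \emph{extend} a problem by appending items, the allocation of the original items keeps its distribution. A mechanism is \emph{marginal} if all it learns on the arrival of $o$ is the bid $u_i(\pi_i\cup\{o\})-u_i(\pi_i)$ of each agent, as in \cite{aw}.

Our positive results hold on a domain that is larger than the submodular one. Let $\cl_i(B)=\{o\in O\mid u_i(B\cup\{o\})=u_i(B)\}$, and note that $B\subseteq\cl_i(B)$. We call $u_i$ \emph{persistent} if $B\subseteq B'$ implies $\cl_i(B)\subseteq\cl_i(B')$. That is, an item that has become useless stays useless. Monotone submodular utilities are persistent, and so are utilities with non-zero marginals.

\begin{lemma}\label{lem:cl}
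If $u_i$ is persistent and $A\subseteq\cl_i(B)$, then $u_i(A)\leq u_i(A\cup B)=u_i(B)$ and $\cl_i(A\cup B)=\cl_i(B)$.
\end{lemma}

\begin{proof}
Add the items of $A$ to $B$ one at a time. By persistence, none of them changes the utility. If $o\in\cl_i(A\cup B)$, then $u_i(B\cup\{o\})\leq u_i(A\cup B\cup\{o\})=u_i(B)$, so $o\in\cl_i(B)$. The other inclusion is persistence. \myqed
\end{proof}

Our negative results hold on a smaller domain. A problem is \emph{linear} if each item has a real vector for each agent $i$, its \emph{$i$-vector}, and $u_i(B)$ is the rank of the $i$-vectors of $B$. These are matroid rank functions, so they are submodular with 0/1 marginals. We write $\rk_i(B\cup W)$ for the rank of the $i$-vectors of $B$ together with a set $W$ of further vectors.

An item is \emph{new} for $i$ if its $i$-vector is the unit vector of a coordinate that no earlier $i$-vector uses. Agent $i$ always likes such an item. An item is a \emph{copy} of $o$ for $i$ if it has the same $i$-vector as $o$. When we describe an item, its vector is zero for every agent that we do not mention. A new item for $i$ and all its copies for $i$ form a \emph{class} of $i$, provided that no other $i$-vector uses their coordinate.

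\section{Axiomatic Properties}

\begin{definition}\emph{(Non-wastefulness)}
A mechanism is \emph{non-wasteful} if each item goes to an agent who likes it, whenever there is such an agent.
\end{definition}

In \cite{aw}, an item that nobody likes is allocated at random. Our mechanisms allocate such items uniformly at random. Our impossibility results hold however these items are treated, even if they are discarded.

A \emph{network} is a directed graph $G$ on $[n]$ without loops or parallel edges. All cycles are directed and simple, and two opposite edges form a cycle. Let $\ou_{ik}=\E[u_i(\pi_k)]$, where $\pi$ is the final allocation.

\begin{definition}\emph{(Envy-freeness ex ante along $G$, $G$-EFA)}
A mechanism is \emph{$G$-EFA} on a domain of utilities if $\ou_{ii}\geq\ou_{ik}$ for every edge $(i,k)$ of $G$ and every problem in the domain. It is \emph{EFA} if this holds for the complete network.
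\end{definition}

Each property is easy on its own. For example, ignoring the bids and allocating every item uniformly at random is EFA. We want both properties together.

\section{Marginal Mechanisms}

We begin with a tool for both of our impossibility results. Envy-freeness only compares total utilities, so a surplus on some items could hide a deficit on others. However, later items can cancel any such surplus.

\begin{lemma}\label{lem:iso}
Let a non-wasteful mechanism be $G$-EFA with linear utilities. Consider any linear problem and any edge $(i,k)$ of $G$.
\begin{enumerate}
\item[(a)] For each finite set $W$ of vectors, $\E[\rk_i(\pi_i\cup W)]\geq\E[\rk_i(\pi_k\cup W)]$.
\item[(b)] For each class $K$ of $i$, $\Pr[\pi_i\cap K=\emptyset]\leq\Pr[\pi_k\cap K=\emptyset]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $w\in W$, append an item with $i$-vector $w$, and then an item that has $i$-vector $w$ and is new for $k$. After the first item, the bundle of $i$ spans $w$: either it did so before, or $i$ is the only agent who likes the item. Hence, only $k$ likes the second item and receives it. In the extended problem, $i$ therefore values the two bundles at $\rk_i(\pi_i\cup W)$ and $\rk_i(\pi_k\cup W)$, where $\pi$ is the allocation of the original items. This proves (a).

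For (b), let $W$ consist of the $i$-vectors of the items outside $K$. Then $\rk_i(B\cup W)$ exceeds the rank of $W$ by 1 if $B$ meets $K$, and by 0 otherwise. \myqed
\end{proof}

Let $C$ be a cycle with $\ell$ agents. A \emph{batch} for $C$ is a sequence of $\ell-1$ items. The first is new for every member of $C$, and the rest are copies of it for every member of $C$. A non-wasteful mechanism gives these items to distinct members of $C$. Exactly one member gets none of them, and we call this agent the \emph{loser} of the batch. The next proof shows that a loser is owed an item, and that marginal bids do not reveal which debt is due.

\begin{theorem}\label{thm:marginal}
If $G$ has a cycle, then no non-wasteful marginal mechanism is $G$-EFA, even with linear utilities.
\end{theorem}

\begin{proof}
Suppose there is such a mechanism, and let $C$ be a cycle of $G$. Consider a sequence of batches for $C$, of which the last may be unfinished. Let $K$ be a finished batch with (random) loser $L$, and fix $x\in C$. Append an item $b(K,x)$ that is new for $x$, and is a copy of the items of $K$ for the other members of $C$. Agents $L$ and $x$ bid 1 for it, and all others bid 0.

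We claim that $L$ gets $b(K,x)$ with probability 1. If $L=x$, this is forced. Hence, the bundle of $x$ always meets $K\cup\{b(K,x)\}$. This set is a class of every other member of $C$. Applying Lemma~\ref{lem:iso}(b) backwards around the cycle from $x$, we see that every member's bundle always meets it. This proves the claim.

Now take two batches $K$ and $K'$, with losers $L$ and $L'$. Suppose that $L=L'$ in some run of positive probability. In this run, the last item of $K'$ receives bids of 1 from $L$ and from exactly one other agent $x$, and it goes to $x$. Replace this item by $b(K,x)$. All bids in the run remain the same, so $x\neq L$ gets $b(K,x)$ with positive probability. This contradicts the claim.

Hence, some run of positive probability has $L=x$ and $L'=y$ with $x\neq y$. After this run, the items $b(K,y)$ and $b(K',x)$ would receive the same bids. By the claim, the first must go to $x$ and the second to $y$. A marginal mechanism cannot do both. \myqed
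\end{proof}

In particular, no non-wasteful marginal mechanism is EFA for two submodular agents. By comparison, there is one for any number of agents if their utilities are identical \cite{aw}.

\section{General Mechanisms}

We now let a mechanism ask agents about bundles that they do not hold. We show that this overcomes any number of disjoint cycles, but never two cycles that meet.

\subsection{Disjoint Cycles}

We start with a single cycle. Its agents are the residues $\mathbb{Z}_\ell$, and its edges are $(i,i+1)$. We build $\ell$ allocations $\pi^t$, $t\in\mathbb{Z}_\ell$, side by side. One of them is real and the others are shadows. In $\pi^t$, agent $r+t$ plays \emph{role} $r$. Thus, $i$ has the same role in $\pi^t$ as $i+1$ has in $\pi^{t+1}$. Whatever $i+1$ receives in $\pi^{t+1}$, we want to offer to $i$ in $\pi^t$. These requirements are circular, but they can always be met.

\begin{lemma}\label{lem:roles}
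Given sets $L_t\subseteq\mathbb{Z}_\ell$ for $t\in\mathbb{Z}_\ell$, we can choose roles $r_t$ in polynomial time such that, for every $t$:
\begin{enumerate}
\item[(a)] $r_t\in L_t$ if $L_t\neq\emptyset$, and $r_t$ is uniformly random otherwise;
\item[(b)] if $r_{t+1}\in L_t$, then $r_t=r_{t+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If some $L_s$ is empty, let $R=\mathbb{Z}_\ell$ and draw $r_s$ uniformly. Otherwise, let $R$ be an inclusion-minimal set that meets every $L_t$. By minimality, some $L_s$ meets $R$ in a single role, which we take as $r_s$. In both cases, $L_s\cap R\subseteq\{r_s\}$.

Go through $t=s-1,s-2,\ldots,s-\ell+1$. If $r_{t+1}\in L_t$, set $r_t=r_{t+1}$. If not, take any $r_t\in L_t\cap R$ when $L_t\neq\emptyset$, and a uniformly random $r_t$ when $L_t=\emptyset$. All chosen roles lie in $R$. It remains to check (b) for $t=s$. If $r_{s+1}\in L_s$, then $r_{s+1}\in L_s\cap R$, and so $r_{s+1}=r_s$. \myqed
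\end{proof}

\begin{quote}
\shadow: Start with empty allocations $\pi^t$, $t\in\mathbb{Z}_\ell$, and draw $t^*\in\mathbb{Z}_\ell$ uniformly. When $o$ arrives, let $L_t$ be the set of roles $r$ such that agent $r+t$ likes $o$ given $\pi^t_{r+t}$. Choose roles $r_t$ by Lemma~\ref{lem:roles}, without reference to $t^*$. For every $t$, add $o$ to $\pi^t_{r_t+t}$. The real allocation is $\pi^{t^*}$.
\end{quote}

\begin{example}
There are two items. Agent 0 has utility 1 for every non-empty bundle, and agent 1 has utility $|B|$ for $B$. With \like, agent 1 always gets an item, whereas agent 0 gets none with probability $\frac14$. Hence, $\ou_{00}=\frac34<1=\ou_{01}$. With \shadow, agent 0 gets $o_1$ in one of the two allocations. There, $o_2$ must go to agent 1. By condition (b), $o_2$ goes to agent 0 in the other allocation, and there is no envy. \myqed
\end{example}

\begin{theorem}\label{thm:shadow}
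With persistent utilities, \shadow\ is non-wasteful, and $u_i(\pi_i)$ first-order stochastically dominates $u_i(\pi_{i+1})$ for every $i$. In particular, it is EFA for two agents with submodular utilities.
\end{theorem}

\begin{proof}
Non-wastefulness is condition (a). We show by induction on the items that
\[
\pi^{t+1}_{i+1}\subseteq\cl_i(\pi^t_i)\qquad\text{for all } i \text{ and } t.
\]
The right-hand side only grows, so we need only consider a step in which $o$ is added to $\pi^{t+1}_{i+1}$. Then $r_{t+1}=i-t$. If $i-t\notin L_t$, then $o\in\cl_i(\pi^t_i)$ already. Otherwise, $r_t=i-t$ by (b), and $o$ is added to $\pi^t_i$.

By Lemma~\ref{lem:cl}, $u_i(\pi^t_i)\geq u_i(\pi^{t+1}_{i+1})$ for every $t$. The index $t^*$ is uniform and independent of the $\ell$ allocations. Therefore, $\pi^{t^*+1}$ has the same distribution as $\pi^{t^*}$, and the result follows. \myqed
\end{proof}

To handle several cycles, we rank them. Suppose the agents are split into groups $S_1,\ldots,S_p$. Each group has its own non-wasteful mechanism, which allocates items that no member likes uniformly among the members. These mechanisms use independent randomness and work with \emph{recorded} bundles.

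\begin{quote}
\textsc{Cascade}: Show the item to $S_1$. Its mechanism names a member, and adds the item to the recorded bundle of this member. If the member liked the item, they receive it. Otherwise, show it to $S_2$ in the same way, and so on. If it passes all groups, pick $S_g$ with probability $|S_g|/n$ and give the item to the member named there.
\end{quote}

\begin{lemma}\label{lem:cascade}
With persistent utilities, \textsc{Cascade} is non-wasteful, and $\ou_{ii}\geq\ou_{ik}$ whenever $i$ is in an earlier group than $k$. If the mechanism of a group $S$ guarantees $\ou_{ii}\geq\sum_{k\in S}\beta_k\ou_{ik}$ for some $i\in S$ and fixed $\beta_k\geq0$, then so does \textsc{Cascade}.
\end{lemma}

\begin{proof}
Let $\hat\pi_i$ be the recorded bundle of $i$. By induction on the items and Lemma~\ref{lem:cl}, we have $\pi_i\subseteq\hat\pi_i\subseteq\cl_i(\pi_i)$, and $i$ likes the same items given $\pi_i$ as given $\hat\pi_i$. So an item passes a group only if no member likes it. This gives non-wastefulness. It also gives $\pi_k\subseteq\cl_i(\pi_i)$, and hence $u_i(\pi_k)\leq u_i(\pi_i)$, when $i$ is in an earlier group than $k$.

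The sequence of items shown to $S$ depends only on the random choices of earlier groups. Conditional on these, the mechanism of $S$ faces a fixed problem, so its guarantee holds for the recorded bundles. Finally, $u_i(\pi_i)=u_i(\hat\pi_i)$ and $u_i(\pi_k)\leq u_i(\hat\pi_k)$. \myqed
\end{proof}

\begin{theorem}\label{thm:disjoint}
If no two cycles of $G$ share an agent, then some non-wasteful mechanism is $G$-EFA with persistent utilities. It runs in polynomial time and asks each agent at most $n$ yes/no questions per item. If $G$ is acyclic, the mechanism can be taken to be marginal.
\end{theorem}

\begin{proof}
Two edges that leave the same agent inside a strongly connected component lie on distinct cycles through that agent. Hence, each component is a single agent or a cycle. Order the components so that all edges between them point forwards. Run \textsc{Cascade} with \shadow\ in each component, and apply Theorem~\ref{thm:shadow} and Lemma~\ref{lem:cascade}. If all components are single agents, an item simply goes to the first agent who likes it, as in \textsc{Online Serial Dictator} \cite{awadd}. Marginal bids suffice for this. \myqed
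\end{proof}

\subsection{Overlapping Cycles}

We next prove the converse.

\begin{theorem}\label{thm:overlap}
If two distinct cycles of $G$ share an agent, then no non-wasteful mechanism is $G$-EFA, even with linear utilities.
\end{theorem}

In such a network, two agents $i$ and $j$ both compare themselves with some agent $k$. We aim for an outcome in which the same item is owed to both of them. The mechanism can resist by making their debts independent, or by placing them in different outcomes. So we first construct a single event on which $k$ is owed many items at once. Roughly, this is the event that $k$ loses unusually many batches. The next lemma finds a suitable threshold, however the mechanism correlates the losers.

\begin{lemma}\label{lem:prob}
Let $C$ be a set of $\ell\geq2$ labels. For every $M$, let the elements of $[M]$ be labelled at random, and let $\Lambda_x(Z)$ count the elements of $Z\subseteq[M]$ with label $x$. Suppose that, for all $M$ and $Z$, the distribution of $\Lambda_x(Z)$ is the same for all $x\in C$. Then, for all distinct $k,h\in C$, integers $c\geq1$ and $\eta\in(0,1)$, there are $M$, $Z\subseteq[M]$ and an integer $\theta\geq0$ with
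\begin{equation}\label{eq:gap}
\Pr[\Lambda_h(Z)\geq\theta+c,\ \Lambda_k(Z)\leq\theta]>(1-\eta)\Pr[\Lambda_k(Z)>\theta].
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. Along a subsequence of values of $M$, the pair $(\Lambda_k([M]),\Lambda_h([M]))/M$ converges in distribution to some $Q=(Q_k,Q_h)$. Its two coordinates have the same distribution, with mean $1/\ell$. Let $q>0$ be the maximum of their support.

Fix $d$, and let $Z$ be an independent uniformly random $d$-subset of $[M]$. Sampling with and without replacement differ by at most $d^2/M$ in total variation. Hence, along the subsequence, $(\Lambda_k(Z),\Lambda_h(Z))$ converges in distribution to the following pair $(X,Y)$. Given $Q$, make $d$ independent trials that yield $k$ with probability $Q_k$ and $h$ with probability $Q_h$, and count these two outcomes.

Let $T(\theta)=\Pr[X>\theta]$, which also equals $\Pr[Y>\theta]$. The negation of (\ref{eq:gap}) survives averaging over $Z$ and passing to the limit. So, for all $d$ and $\theta$,
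\begin{equation}\label{eq:rec}
T(\theta+c)\leq\Pr[Y\geq\theta+c]\leq(1-\eta)T(\theta)+\Pr[X>\theta,\ Y>\theta].
\end{equation}
Call $\lambda>0$ \emph{separating} if $\Pr[X>\theta,Y>\theta]\leq\frac{\eta}{2}T(\theta)$ for all large $d$ and all integers $\theta\geq\lambda d$. For such $d$ and $\theta$, (\ref{eq:rec}) gives $T(\theta+c)\leq(1-\frac\eta2)T(\theta)$. Fix $\delta>0$ and iterate this $\lfloor(\delta d-1)/c\rfloor$ times from $\lceil\lambda d\rceil$. With $\kappa=\eta/(2c)$, we obtain
\begin{equation}\label{eq:decay}
\Pr[X>(\lambda+\delta)d]\leq e^{-\kappa\delta d+O(1)}\qquad\text{as } d\to\infty.
\end{equation}

\emph{Case 1}: $q>\frac12$. As $X+Y\leq d$, the value $\lambda=\frac12$ is separating. Pick $\delta>0$ with $\frac12+\delta<q$. By the law of large numbers, the left-hand side of (\ref{eq:decay}) has lower limit at least $\Pr[Q_k>\frac12+\delta]>0$. This is a contradiction.

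\emph{Case 2}: $q\leq\frac12$. Let $0<\delta<q/2$ and $\theta\geq(q+\delta)d$. Given $Q$ and $X=a>\theta$, the count $Y$ is binomial with $d-a$ trials and success probability $Q_h/(1-Q_k)$. As $a\geq Q_kd$, its mean is at most $Q_hd\leq qd$. By Chebyshev's inequality, it exceeds $\theta$ with probability at most $1/(4\delta^2d)$. So $\lambda=q+\delta$ is separating, and (\ref{eq:decay}) bounds $\Pr[X>(q+2\delta)d]$ from above. On the other hand, the standard large deviation estimate for the binomial distribution gives
\begin{align*}
\Pr[X>(q+2\delta)d]&\geq\Pr[Q_k>q-\delta]\cdot\Pr[\mathrm{Bin}(d,q-\delta)>(q+2\delta)d]\\
&=e^{-\mathrm{KL}(q+2\delta\,\|\,q-\delta)\,d+o(d)},
\end{align*}
where $\mathrm{KL}$ is the binary relative entropy. Since $\mathrm{KL}(a\,\|\,b)\leq(a-b)^2/(b(1-b))$, the rate here is at most $36\delta^2/q$. This is less than $\kappa\delta$ for small $\delta$, which contradicts (\ref{eq:decay}). \myqed
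\end{proof}

For the rest of this subsection, fix a non-wasteful mechanism that is $G$-EFA with linear utilities. We ignore outcomes of probability zero.

\begin{lemma}\label{lem:debt}
Let $(k,h)$ be an edge on a cycle of $G$, let $c\geq1$ be an integer, and let $\varepsilon\in(0,1)$. There are a linear problem $P$, an event $H$ of probability $p>0$ determined by the allocation of $P$, and vectors $w_1,\ldots,w_c$ with the following properties.
\begin{enumerate}
\item[(a)] Outside $H$, the $k$-vectors of the bundle of $k$ span all of $w_1,\ldots,w_c$.
\item[(b)] Extend $P$ by $c'\leq c$ items with $k$-vectors $w_1,\ldots,w_{c'}$, which we name \emph{calls}, and by any other items whose $k$-vectors vanish on the coordinates that $k$ uses in $P$. If $h$ gets all calls outside $H$, then the probability that $H$ occurs and $k$ does not get all calls is at most $\varepsilon p$.
\end{enumerate}
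\end{lemma}

\begin{proof}
Let $C$ be the cycle. Consider $M$ batches for $C$, where the $b$th batch uses coordinate $b$ for every member. Label each batch by its loser. For $Z\subseteq[M]$, call a list of vectors in $\mathbb{R}^Z$ \emph{generic} if any $|Z|$ vectors among these and the unit vectors of $\mathbb{R}^Z$ are linearly independent. Generic lists of every length exist.

Let $W$ consist of $\theta$ generic vectors and the unit vectors of the coordinates in $[M]\setminus Z$. For $x,y\in C$, we have $\rk_x(\pi_y\cup W)=M-(\Lambda_y(Z)-\theta)^+$, where $a^+=\max\{a,0\}$. Applying Lemma~\ref{lem:iso}(a) all around the cycle shows that $\E[(\Lambda_x(Z)-\theta)^+]$ is the same for all $x\in C$. This holds for every integer $\theta\geq0$, so the variables $\Lambda_x(Z)$ have the same distribution.

Take $M$, $Z$ and $\theta$ from Lemma~\ref{lem:prob} with $\eta=\varepsilon/c$, and put
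\[
D_x=(\Lambda_x(Z)-\theta)^+,\qquad H=\{D_k>0\},\qquad F=\{D_h\geq c,\ D_k=0\}.
\]
Then $\Pr[F]>(1-\varepsilon/c)p$. In particular $\Pr[F]>0$. As $D_h$ and $D_k$ have the same distribution, $p>0$ as well.

Choose a generic list $v_1,\ldots,v_\theta,w_1,\ldots,w_c$. Let $P$ consist of the $M$ batches, followed by $\theta$ items with $k$-vectors $v_1,\ldots,v_\theta$. Nobody else values these items, so in the end the bundle of $k$ spans all of $v_1,\ldots,v_\theta$. Outside $H$, it therefore spans $\mathbb{R}^Z$. This proves (a).

For (b), let $n_x$ be the number of calls that $x$ gets. Let $W$ consist of $v_1,\ldots,v_\theta$ and the unit vectors of all coordinates outside $Z$ that $k$ uses in the extended problem. For $x\in\{k,h\}$, the rank $\rk_k(\pi_x\cup W)$ falls short of the number of coordinates that $k$ uses by exactly $(D_x-n_x)^+$. By Lemma~\ref{lem:iso}(a),
\[
\E[D_k]-\E[n_k\one_H]\leq\E[(D_k-n_k)^+]\leq\E[(D_h-n_h)^+]\leq\E[D_h]-c'\Pr[F].
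\]
The last step holds because $n_h=c'\leq D_h$ on $F$. As $\E[D_k]=\E[D_h]$, we obtain $\E[(c'-n_k)\one_H]\leq c'(p-\Pr[F])\leq\varepsilon p$. This implies (b). \myqed
\end{proof}

We also need to move the lack of an item from one agent to another. Let $(x,y)$ be an edge, and let $\{t\}$ be a class of $x$. To \emph{pass} $t$ along this edge, we append an item $t'$ that is a copy of $t$ for $x$ and is new for $y$. Then $\{t'\}$ is a class of $y$, so we can continue along a path.

\begin{lemma}\label{lem:pass}
The events $A=\{t\notin\pi_x\}$ and $A'=\{t'\notin\pi_y\}$ satisfy $A'\subseteq A$ and $\Pr[A']\geq\frac12\Pr[A]$.
\end{lemma}

\begin{proof}
Agent $y$ always likes $t'$, agent $x$ likes it exactly on $A$, and nobody else does. So on $A'$ the item goes to $x$, and $A'\subseteq A$. Agent $x$ misses the class $\{t,t'\}$ on $A\setminus A'$, and agent $y$ can miss it only on $A'$. By Lemma~\ref{lem:iso}(b), $\Pr[A]-\Pr[A']\leq\Pr[A']$. \myqed
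\end{proof}

\begin{proof}[of Theorem~\ref{thm:overlap}]
The union of the two cycles is strongly connected and is not a cycle. So it contains an agent $k$ with two incoming edges $(i,k)$ and $(j,k)$. Let $(k,h)$ be an edge of one of the cycles. As $i\neq j$, we may assume that $j\neq h$. Fix a simple path from $h$ to $i$, which has no edges if $h=i$, and a simple path from $i$ to $j$. Put
\[
\gamma=4^{-n},\qquad c=2/\gamma^2,\qquad\varepsilon=1/(4c).
\]
Take $P$, $H$, $p$ and $w_1,\ldots,w_{c+1}$ from Lemma~\ref{lem:debt}, applied with $c+1$ and $\varepsilon$. Apart from calls, every item appended below has $k$-vector zero, is new for $k$, or is a copy for $k$ of such a new item. So our extensions have the form required in Lemma~\ref{lem:debt}(b).

\emph{Step 1: items that $i$ lacks only on $H$.} For each $a\in[c]$, append a call that has $k$-vector $w_a$ and is new for $h$. Outside $H$, only $h$ likes these items. Hence, the event that $h$ does not get the $a$th call is contained in $H$. By Lemma~\ref{lem:debt}(b), its probability is at least $(1-\varepsilon)p\geq p/2$.

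Pass each of these calls along the path from $h$ to $i$, and let $P'$ be the resulting problem. This produces items $t_1,\ldots,t_c$, each of which forms a class of $i$ on its own. If $h=i$, they are the calls themselves. By Lemma~\ref{lem:pass}, the events $I_a=\{t_a\notin\pi_i\}$ are contained in $H$.

\emph{Step 2: an outcome in which both $i$ and $j$ lack an item.} We compare $c$ alternative extensions of $P'$. In $P_a$, we pass only $t_a$ along the path from $i$ to $j$. This ends with an item $s_a$ that is new for $j$. Let $J_a=\{s_a\notin\pi_j\}$. Each of our two paths has fewer than $n$ edges, so Lemma~\ref{lem:pass} gives $J_a\subseteq I_a$ and $\Pr[J_a]\geq\gamma p$.

Let $g_a$ be the conditional probability of $J_a$ in $P_a$, given the allocation of $P'$. All the $g_a$ are functions of this one random allocation. They satisfy $0\leq g_a\leq\one_{I_a}\leq\one_H$ and $\E[g_a]\geq\gamma p$. By the Cauchy--Schwarz inequality on $H$,
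\[
\sum_{a\neq b}\E[g_ag_b]\geq\E\Big[\Big(\sum_ag_a\Big)^2\Big]-cp\geq\frac{(c\gamma p)^2}{p}-cp=cp.
\]
So there are $a\neq b$ with $\E[g_ag_b]\geq p/c$. From now on, we work with $P_a$. In this problem, $\{t_b\}$ is a class of $i$, $\{s_a\}$ is a class of $j$, and
\begin{equation}\label{eq:both}
\Pr[J_a\cap I_b]=\E[g_a\one_{I_b}]\geq\E[g_ag_b]\geq p/c=4\varepsilon p.
\end{equation}

\emph{Step 3: one item that is owed twice.} Append two more items.
\begin{itemize}
\item Item $y$ is a call with $k$-vector $w_{c+1}$. It is new for $h$, and a copy of $s_a$ for $j$. If $i\neq h$, it is also a copy of $t_b$ for $i$.
\item Item $z$ is new for $k$, a copy of $t_b$ for $i$, and a copy of $s_a$ for $j$.
\end{itemize}
Outside $H$, agent $i$ holds $t_b$ and agent $j$ holds $s_a$. There, only $h$ likes $y$ and only $k$ likes $z$. Let $B$ be the event that $H$ occurs and $k$ does not get all $c+1$ calls. By Lemma~\ref{lem:debt}(b), $\Pr[B]\leq\varepsilon p$.

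The set $K_j=\{s_a,y,z\}$ is a class of $j$. Let $K_i$ be the class of $i$ that contains $t_b$. It is $\{t_b,y,z\}$ if $i\neq h$, and $\{t_b,z\}$ if $i=h$. Each of $K_i$ and $K_j$ contains $z$ and a call. Agent $k$ gets $z$ outside $H$, and gets all calls on $H\setminus B$. So $k$ can miss either class only on $B$. By Lemma~\ref{lem:iso}(b), for the edges $(i,k)$ and $(j,k)$,
\[
\Pr[\pi_i\cap K_i=\emptyset]+\Pr[\pi_j\cap K_j=\emptyset]\leq2\varepsilon p.
\]
However, on $(J_a\cap I_b)\setminus B$, agent $i$ lacks $t_b$, agent $j$ lacks $s_a$, and agent $k$ holds $y$. At most one of $i$ and $j$ gets $z$, so at least one of them misses their class. By (\ref{eq:both}), this event has probability at least $3\varepsilon p$. As $p>0$, we have a contradiction. \myqed
\end{proof}

Theorems~\ref{thm:shadow} and~\ref{thm:overlap} decide the case in which everybody compares themselves with everybody else.

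\begin{corollary}
On any domain of persistent utilities that contains the linear ones, such as the submodular domain, a non-wasteful EFA mechanism exists iff $n\leq2$.
\end{corollary}

\section{Extensions}

We finish with two ways of asking for less when there are three or more agents.

\subsection{One Benchmark per Agent}\label{sec:bench}

Let each agent $i$ fix in advance a lottery $(\beta_{ik})_{k\in[n]}$ over the agents, and compare their bundle with that of an agent drawn from this lottery. Such comparisons can always be satisfied, whatever cycles they create. The idea is to let a mechanism imitate a permuted run of itself.

\begin{theorem}\label{thm:bench}
For every $n$ and every row-stochastic $n\times n$ matrix $\beta$, some non-wasteful mechanism guarantees $\ou_{ii}\geq\sum_k\beta_{ik}\ou_{ik}$ for all $i$ with persistent utilities.
\end{theorem}

\begin{proof}
Suppose first that $\beta$ is doubly stochastic. By Birkhoff's theorem, there is a random permutation $\tau$ with $\Pr[\tau(i)=k]=\beta_{ik}$. Let $\mathcal{M}_1$ be \like. The mechanism $\mathcal{M}_{t+1}$ draws an independent $\tau$ at the start, and simulates $\mathcal{M}_t$. If the simulation gives the current item to $\tau(i)$, then $\mathcal{M}_{t+1}$ gives it to $i$, provided that $i$ likes it. Otherwise, it acts as \like. Each $\mathcal{M}_t$ is online and non-wasteful. The outputs satisfy $\pi^t_{\tau(i)}\subseteq\cl_i(\pi^{t+1}_i)$, and so
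\begin{equation}\label{eq:chain}
\E[u_i(\pi^{t+1}_i)]\geq\sum_k\beta_{ik}\E[u_i(\pi^t_k)].
\end{equation}

On a fixed problem, $\pi^1,\pi^2,\ldots$ is a time-homogeneous Markov chain with finitely many states. Hence, the average of its first $T$ distributions converges as $T\to\infty$. Averages and limits preserve consistency under extending the problem, non-wastefulness, and the uniform allocation of items that nobody likes. So the limits define a non-wasteful mechanism, which draws each recipient from the conditional distribution given the allocation so far. Averaging (\ref{eq:chain}) over $t\leq T$ gives the required inequality up to an error of $u_i(O)/T$, and this vanishes in the limit.

For general $\beta$, consider the network with an edge $(i,k)$ whenever $i\neq k$ and $\beta_{ik}>0$. Let $S$ be a strongly connected component. Take the Markov chain on $S$ that moves from $i$ to $k\neq i$ with probability $\beta_{ik}$, and otherwise stays put. It is irreducible, so it has a positive stationary distribution $\mu$. Put $\beta'_{ik}=\mu_i\beta_{ik}$ for distinct $i,k\in S$, and choose the diagonal so that the rows of $\beta'$ sum to 1. By stationarity, $\beta'$ is doubly stochastic.

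The first part gives a mechanism for $S$ with the guarantee for $\beta'$. As $\mu_i>0$, this guarantee is equivalent to $\sum_{k\in S}\beta_{ik}(\ou_{ii}-\ou_{ik})\geq0$. Combine these mechanisms by \textsc{Cascade}, with all edges between components pointing forwards. By Lemma~\ref{lem:cascade}, the guarantees are kept, and the terms $\beta_{ik}(\ou_{ii}-\ou_{ik})$ with $k\notin S$ are non-negative too. \myqed
\end{proof}

With $\beta_{ik}=1/(n-1)$ for $k\neq i$, nobody envies ex ante a uniformly random other agent. We do not know how to run this exact mechanism in polynomial time. However, running $\mathcal{M}_t$ for a uniformly random $t\leq T$ takes time polynomial in $n$ and $T$ per item, and its error is at most $u_i(O)/T$.

Theorem~\ref{thm:bench} also shows that Theorem~\ref{thm:overlap} is due to the unknown future. Fix a problem with persistent utilities. For all weights $\lambda_{ik}\geq0$, the theorem gives a lottery over non-wasteful runs with $\sum_{i,k}\lambda_{ik}(\ou_{ii}-\ou_{ik})\geq0$. By the minimax theorem, a single such lottery is envy-free ex ante on this problem, in line with the offline result in \cite{ct}.

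\subsection{Approximate Envy-Freeness}

A mechanism is \emph{$\alpha$-EFA} if $\ou_{ii}\geq\alpha\,\ou_{ik}$ for all $i$ and $k$. With submodular utilities, \like\ is $\frac12$-EFA, as is its counterpart for class matching \cite{hjsss}. Indeed, $u_i(\pi_k)$ is at most $u_i(\pi_i)$ plus the sum of the bids of $i$ for the items in $\pi_k$. This sum has expectation at most $\ou_{ii}$, because $i$ is at least as likely as $k$ to get any item that $i$ likes. On the other hand, the factor cannot approach 1.

\begin{theorem}\label{thm:apx}
There is a constant $\alpha<1$ such that, for every $n\geq3$, no non-wasteful mechanism is $\alpha$-EFA, even with linear utilities.
\end{theorem}

\begin{proof}
It suffices to consider three agents, if items that nobody likes may be discarded. Further agents can be given zero utilities, and their items regarded as discarded. Identify a mechanism with its family of output distributions, one for each linear problem. Consistency under extension and non-wastefulness are closed conditions in a product of finite-dimensional simplices. So the non-wasteful mechanisms form a compact space. The $\alpha$-EFA ones form closed subsets that shrink as $\alpha$ grows. If these were non-empty for all $\alpha<1$, their intersection would contain an EFA mechanism. This contradicts Theorem~\ref{thm:overlap}. \myqed
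\end{proof}

\section{Conclusions}

We have determined the networks along which a non-wasteful online mechanism can rule out envy ex ante among sincere agents with submodular utilities. The answer depends on what the mechanism may ask. It is the same on every domain between the linear and the persistent utilities. Table~\ref{tab:one} places it next to the known cases.

\begin{table}
\caption{The networks $G$ that admit a non-wasteful $G$-EFA mechanism. Key: T - theorem of this paper.}\label{tab:one}
\centering
\begin{tabular}{|l|c|c|}
\hline
utilities & marginal mechanisms & general mechanisms\\ \hline
additive & all \cite{aagw} & all \cite{aagw}\\ \hline
identical, or non-zero marginals & all \cite{aw} & all \cite{aw}\\ \hline
linear, submodular or persistent & acyclic [T\ref{thm:marginal}, T\ref{thm:disjoint}] & disjoint cycles [T\ref{thm:disjoint}, T\ref{thm:overlap}]\\ \hline
monotone & no edges \cite{aw} & no edges \cite{aw}\\ \hline
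\end{tabular}
\end{table}

Three questions remain open. The first is the best approximation factor for three or more submodular agents. It is at least $\frac12$, and Theorem~\ref{thm:apx} bounds it away from 1 without giving an explicit constant. The second is whether Theorem~\ref{thm:overlap} holds for partition matroids, as our proof uses generic vectors. The third is what can be guaranteed when agents answer questions about shadow allocations strategically.

\end{document}
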